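# Quantified Constraint Containment: the Exact Exponent and the Powers of a Fixed Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Madelaine and Martin proved that, for finite structures $\mathcal A$ and $\mathcal B$, the containment $\mathrm{QCSP}(\mathcal A)\subseteq\mathrm{QCSP}(\mathcal B)$ holds exactly when $\mathcal B$ is a surjective homomorphic image of $\mathcal A^{|A|^{|B|}}$. We determine how much of this power is needed, first in general and then for particular templates.

Firstly, we lower the exponent to $|A|^{|B|-1}$. This value is optimal for every pair of sizes $|A|,|B|\ge 2$, where the signature may depend on the sizes.

Secondly, we fix $\mathcal A$ to be the triangle. The least sufficient exponent is still $2^{\Theta(|B|)}$ in the worst case, and deciding containment is N2EXPTIME-complete. Both lower bounds hold when $\mathcal B$ is a 3-colourable undirected graph. More generally, completeness holds for every fixed graph on at least three vertices in which walks of some fixed length join exactly the pairs of distinct vertices. The estimate on the exponent holds whenever such a graph is regular. This covers all cliques on at least three vertices, all odd cycles and the Petersen graph.

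It follows that recognising the graphs with the same QCSP as the triangle is N2EXPTIME-complete.

## 1. Introduction

The *constraint satisfaction problem* $\mathrm{CSP}(\mathcal A)$ asks whether a given primitive positive sentence holds on a finite structure $\mathcal A$, called the template. Templates are compared by homomorphisms: $\mathrm{CSP}(\mathcal A)\subseteq\mathrm{CSP}(\mathcal B)$ iff $\mathcal A$ maps homomorphically to $\mathcal B$. Once $\mathcal A$ is fixed, this comparison takes polynomial time. For the triangle $\mathcal K_3$ and a graph $\mathcal B$, it only asks whether $\mathcal B$ contains a triangle.

Allowing universal quantifiers gives the *positive Horn* sentences and the *quantified constraint satisfaction problem* $\mathrm{QCSP}(\mathcal A)$. Here templates are compared by surjective homomorphisms from powers. Building on the countable power used by Keisler [12], Chen, Madelaine and Martin [7] showed that the finite exponent $|A|^{|B|}$ suffices. They deduced that the *model containment problem*, whether $\mathrm{QCSP}(\mathcal A)\subseteq\mathrm{QCSP}(\mathcal B)$, lies in nondeterministic double-exponential time (N2EXPTIME). They also proved it NP-hard and asked whether it is in Pspace. Their examples need exponent $|A|$ and are obtained by letting $\mathcal A$ grow.

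We first settle the general exponent: it is exactly $|A|^{|B|-1}$ (Theorems 3.1 and 3.2). The argument is elementary, but the extremal examples use signatures that grow with the sizes. One might therefore hope for a much better characterisation for any particular small template. This is so for a single edge, where the exponent is logarithmic in $|B|$ and containment is easy to decide.

Our main result, Theorem 4.2, is that no such improvement exists for the triangle. There are graphs on $n$ vertices that are images of a power of $\mathcal K_3$, but only of powers with exponent $2^{\Omega(n)}$. Moreover, it is N2EXPTIME-complete to decide whether a graph is an image of some power of $\mathcal K_3$. In particular, this problem is not in Pspace.

We prove completeness for a class of graphs that we call *clique roots*, and the bound $2^{\Omega(n)}$ for its regular members. As a consequence we classify the containment problem for all cycles, complete multipartite graphs and maximal triangle-free graphs.

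With the template fixed, an entire instance must be encoded in the target graph, and the coordinates of a power carry no labels. Surjectivity provides points with which to label them. However, we cannot control which points are provided, so our gadgets must tolerate every choice. The target must also stay small, and every one of its vertices must be hit. We meet these requirements through an intermediate system of inclusions between subsets of a power, which we call a *network*.

Section 2 fixes notation and states the results we borrow. Section 3 treats arbitrary templates, and Section 4 treats a fixed graph. Section 5 lists some questions that remain.

**Related work.** The closest work is [7], together with [13], which also gives the lower bound $|A|$ on the exponent. The other containment problem of [7], entailment between sentences, was placed in NP by Bova and Mogavero [3]; see also Chen [6]. Those results do not concern model containment.

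Several of our ingredients have precedents.

- Writing the positions of a tiling into the coordinates of a product is due to Willard [15] and to ten Cate and Dalmau [4]. They obtain single-exponential hardness, with the factors given as input.
- The "excuses" of Proposition 4.5 adapt the Nešetřil–Tardif construction of duals of trees [14]; see also [8].
- Replacing edges by walks is an instance of the indicator construction [11].
- Forcing exponentially many columns is in the spirit of Chen's work on generating sets of powers [5].

## 2. Global Preliminaries

Structures are finite and nonempty, over finite relational signatures. *Graphs* are undirected and loopless. The elements of a power $\mathcal A^r$ are called *points*, and its relations hold coordinatewise. We index coordinates by any convenient nonempty finite set, and $\bar c$ is the point with constant value $c$. We write $\mathcal A\twoheadrightarrow\mathcal B$ if there is a homomorphism from $\mathcal A$ that is onto the domain of $\mathcal B$.

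We regard $\mathrm{QCSP}(\mathcal A)$ as the set of sentences built from atoms, $\wedge$, $\exists$ and $\forall$ that hold on $\mathcal A$. Its subset with prefix $\forall^*\exists^*$ is $\Pi_2\text{-}\mathrm{CSP}(\mathcal A)$.

**Theorem 2.1** ([7]). *For finite $\mathcal A,\mathcal B$ over the same signature, the following are equivalent.*

- I. $\mathcal A^{|A|^{|B|}}\twoheadrightarrow\mathcal B$.
- II. $\mathcal A^r\twoheadrightarrow\mathcal B$ *for some finite $r\geq1$.*
- III. $\mathrm{QCSP}(\mathcal A)\subseteq\mathrm{QCSP}(\mathcal B)$.
- IV. $\Pi_2\text{-}\mathrm{CSP}(\mathcal A)\subseteq\Pi_2\text{-}\mathrm{CSP}(\mathcal B)$.

When these conditions hold, let $\rho(\mathcal A,\mathcal B)$ be the least $r$ in II. Let $\rho_{\mathcal A}(n)$ be the maximum of $\rho(\mathcal A,\mathcal B)$ over such $\mathcal B$ with $|B|\le n$. Let $\mathrm{Cont}(\mathcal A)$ be the problem of deciding III on input $\mathcal B$. It lies in N2EXPTIME, since one can guess the map in I. Hardness always refers to polynomial-time many-one reductions.

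Let $\mathcal K_k$ be the clique on the set of *colours* $K=\{0,\dots,k-1\}$.

**Theorem 2.2** (Greenwell and Lovász [10]). *For $k\ge3$, every homomorphism $\mathcal K_k^r\to\mathcal K_k$ has the form $x\mapsto\pi(x_i)$, for a coordinate $i$ and a permutation $\pi$ of $K$.*

For $X\subseteq K^r$, let $N(X)$ be the set of points that differ in every coordinate from some member of $X$. This is the neighbourhood of $X$ in $\mathcal K_k^r$. The operator $N$ is monotone and commutes with unions. For nonempty $Y_j\subseteq K$ we have

$$
N\Big(\prod_jY_j\Big)=\prod_jN(Y_j),\qquad
N(Y_j)=\begin{cases}K\setminus Y_j&\text{if }|Y_j|=1,\\ K&\text{if }|Y_j|\ge2.\end{cases}\tag{1}
$$

Finally, we use the following *tiling problem*. The input is a finite set $D$ of tiles, a tile $t_0\in D$, relations $\Theta_0,\Theta_1\subseteq D^2$, and $n\ge1$ in unary. The question is whether there is a map

$$\tau:\{0,\dots,2^{2^n}-1\}^2\to D$$

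such that $\tau(0,0)=t_0$, and $(\tau(g),\tau(g'))\in\Theta_d$ whenever $g'$ is obtained from $g=(g_0,g_1)$ by adding $1$ to $g_d$. This problem is N2EXPTIME-complete, by the standard encoding of computations as tilings [2, 9].

## 3. The Exponent for Arbitrary Templates

### 3.1. Combinatorial characterisation

**Theorem 3.1.** *For finite $\mathcal A$ and $\mathcal B$, the conditions of Theorem 2.1 are equivalent to $\mathcal A^{|A|^{|B|-1}}\twoheadrightarrow\mathcal B$.*

*Proof.* The new condition implies II. Conversely, let $h:\mathcal A^r\to\mathcal B$ be a surjective homomorphism, and put $b=|B|$. Choose a constant point $x_b$, and then points $x_1,\dots,x_{b-1}$, so that $h(x_1),\dots,h(x_b)$ enumerate $B$.

For a point $y$ whose coordinates are indexed by $A^{b-1}$, define $f(y)\in A^r$ by
$$f(y)(j)=y\big(x_1(j),\dots,x_{b-1}(j)\big).$$
Each coordinate of $f$ is a projection, so $f$ is a homomorphism. It sends the point $w\mapsto w_i$ to $x_i$ for $i<b$, and it sends a constant point to $x_b$. Hence $h\circ f$ is surjective. ∎

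### 3.2. Lower bounds on the exponent

The next construction extends the unary example of [7], which is its case $b=2$.

**Theorem 3.2.** *For all $a,b\ge2$ there are structures with $|A|=a$, $|B|=b$ and $\rho(\mathcal A,\mathcal B)=a^{b-1}$.*

*Proof.* Let $B=\{0,\dots,b-1\}$. For each $w\in A^{b-1}$ take a relation symbol $R_w$, with
$$R_w^{\mathcal A}=A^{b-1}\setminus\{w\},\qquad R_w^{\mathcal B}=B^{b-1}\setminus\{(1,\dots,b-1)\}.$$
Suppose that $h:\mathcal A^r\to\mathcal B$ is a surjective homomorphism, and choose $x_i$ with $h(x_i)=i$. Then $(x_1,\dots,x_{b-1})$ lies in no $R_w$. So every $w$ occurs as $(x_1(j),\dots,x_{b-1}(j))$ for some $j$, and $r\ge a^{b-1}$.

Conversely, index the coordinates by $A^{b-1}$. Send the point $w\mapsto w_i$ to $i$, and send all other points, which include the constant ones, to $0$. The only tuple sent to $(1,\dots,b-1)$ lies in no $R_w$. This map is therefore a surjective homomorphism. ∎

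The base $|A|$ cannot be lowered in general even if the template, and hence the signature, is fixed.

**Proposition 3.3.** *For every $a\ge2$ and $\varepsilon>0$ there is a structure $\mathcal A$ on $a$ elements with $\rho_{\mathcal A}(n)\ge a^{(1-\varepsilon)n}$ for all large $n$.*

*Proof.* Fix $d\ge2$ with $1/(d+1)<\varepsilon$. On $A=\{0,\dots,a-1\}$ take the unary relations $U=\{1\}$ and $Z=\{0\}$. For each $w\in A^d$, let $R_w$ be the graph of the operation that sends $(x,p_1,\dots,p_d)$ to $1$ if $x=1$ and $p=w$, and to $0$ otherwise.

Given $m\geq1$, let $\mathcal B$ have the $(d+1)m+2$ elements
$$\bot,\qquad S_0,\dots,S_m,\qquad P_{j,i}\quad(1\le j\le m,\ 1\le i\le d).$$
Put $U^{\mathcal B}=\{S_0\}$ and $Z^{\mathcal B}=\{\bot\}$. Each $R_w^{\mathcal B}$ omits only the tuples $(S_{j-1},P_{j,1},\dots,P_{j,d},y)$ with $y\ne S_j$.

Let $h:\mathcal A^r\to\mathcal B$ be a surjective homomorphism. A choice of preimages for the $P_{j,i}$ labels each coordinate with a word in $(A^d)^m$. For $u\in(A^d)^j$, let $\delta_u$ be the indicator of the coordinates whose label begins with $u$. Induction on $j$ gives $h(\delta_u)=S_j$. Since $h(\bar0)=\bot$, no $\delta_u$ equals $\bar0$. Thus every word occurs, and $r\ge a^{dm}$.

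Conversely, index the coordinates by $(A^d)^m$. Send the projections to the corresponding $P_{j,i}$, send each $\delta_u$ to $S_{|u|}$, and send everything else to $\bot$. This is well defined, because a projection is nonzero on a fraction $1-1/a$ of the coordinates and $\delta_u$ on a fraction $a^{-d|u|}$. By construction it is a surjective homomorphism. Taking $m=\lfloor(n-2)/(d+1)\rfloor$ completes the proof. ∎

## 4. The Model Containment Problem for a Fixed Graph

A graph on at least three vertices is a *clique root* if, for some $\ell\geq1$, two vertices are joined by a walk of length exactly $\ell$ iff they are distinct.

**Example 4.1.** The clique $\mathcal K_k$, for $k\ge3$, is a clique root with $\ell=1$. An odd cycle of length $k$ is one with $\ell=k-2$.

Now take a maximal triangle-free graph on at least three vertices in which distinct vertices have distinct neighbourhoods, such as the Petersen graph. It is a clique root with $\ell=3$. Indeed, it has no closed walk of length three, and adjacent vertices are joined by a walk of length three. If distinct $x,y$ are nonadjacent, then one of them, say $x$, has a neighbour $u$ not adjacent to the other. By maximality $u$ and $y$ have a common neighbour, which completes the walk.

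**Theorem 4.2.** *Let $\mathcal H$ be a fixed clique root.*

1. *$\mathrm{Cont}(\mathcal H)$ is N2EXPTIME-complete.*
2. *There is $\varepsilon>0$ such that $\rho_{\mathcal H}(n)\ge2^{n^\varepsilon}$ for all large $n$. If $\mathcal H$ is regular, then $\rho_{\mathcal H}(n)=2^{\Theta(n)}$.*

*All the lower bounds hold already for graphs $\mathcal B$ with $\mathcal B\twoheadrightarrow\mathcal H$.*

For the proof, fix $\mathcal H$ and $\ell$, and let the vertex set be $K=\{0,\dots,k-1\}$. The graph $\mathcal H$ is connected. The length $\ell$ is odd, since there are closed walks of every even length. Hence $\mathcal H$ is not bipartite, as any three vertices lie on a closed walk of length $3\ell$.

Write $N_{\mathcal H}$ for neighbourhood in $\mathcal H^r$ and $N_{\mathcal H}^i$ for its iterates. Walks in a power are taken coordinatewise, so $N_{\mathcal H}^\ell=N$.

### 4.1. Powers of a clique root

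**Lemma 4.3.** *Every surjective homomorphism $\mathcal H^R\to\mathcal H^q$ becomes the projection onto the first $q$ coordinates after composition with an automorphism of $\mathcal H^R$.*

*Proof.* Each component preserves walks of length $\ell$, so it is a homomorphism $\mathcal K_k^R\to\mathcal K_k$. By Theorem 2.2 it has the form $x\mapsto\pi(x_i)$. Restricting to constant points shows that $\pi$ is a bijective endomorphism of $\mathcal H$, and hence an automorphism. By surjectivity, different components use different coordinates $i$. It remains to reorder the coordinates and undo the automorphisms $\pi$. ∎

**Lemma 4.4.**

1. *For $\mu\ge1$, the graph $\mathcal H^{2\mu}$ has a complete bipartite subgraph with $2^\mu$ vertices on each side.*
2. *If $\mathcal H$ is regular, there is $\eta>0$ such that every $\mathcal H^t$ contains a path on at least $\eta k^t$ vertices.*

*Proof.* For (1), choose a vertex $o$ with distinct neighbours $o',o''$. Take the two sides to be $\{o',o''\}^\mu\times\{o\}^\mu$ and $\{o\}^\mu\times\{o',o''\}^\mu$.

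For (2), the normalised adjacency matrix of $\mathcal H$ has $1$ as a simple eigenvalue, and its other eigenvalues have absolute value at most some $\lambda<1$. The same holds, with the same $\lambda$, for its tensor power $M$, which is the normalised adjacency matrix of $\mathcal H^t$.

Suppose two vertex sets $S,T$, each of size $\sigma k^t$, have no edge between them. Separating the constant components of their indicator vectors gives
$$0=k^{-t}\langle 1_S,M1_T\rangle\ge\sigma^2-\lambda\sigma(1-\sigma).$$
Thus $\sigma\le\lambda/(1+\lambda)$.

Now run depth-first search, as in [1]. At each step, the number of unvisited vertices minus the number of finished vertices drops by one. So at some moment these two sets have equal size. There is no edge between them, and all other vertices are on the stack, which is a path. We may therefore take $\eta=(1-\lambda)/(1+\lambda)$. ∎

### 4.2. Networks

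A *network* has finitely many *nodes*. Each node has a *parity* in $\{0,1\}$, a finite and possibly empty set of *states*, and at most two *rules*. Different nodes have different states, and a state inherits the parity of its node. A rule of $v$ is a nonempty set of states, called its *premises*, whose parity is opposite to that of $v$. A node with exactly one state is *simple*, and we identify it with that state.

A *solution of dimension $r\geq1$* assigns a nonempty set $X(s)\subseteq K^r$ to every state $s$, so that each rule $\Gamma$ of each node $v$ satisfies

$$\bigcap_{s\in\Gamma}N(X(s))\ \subseteq\bigcup_{s\text{ a state of }v}X(s).\tag{2}$$

For a node without states, this says that the intersection is empty. A solution is *sparse* if some point lies outside $N(X(s))$ for every state $s$.

A network is *layered*, of depth $\Delta$ and width $W$, if:

- every node has at most one state;
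- the nodes are divided into layers $0,\dots,\Delta$, each of size at most $W$;
- nodes in layer $i$ have parity $i\bmod2$, and their premises lie in layer $i-1$.

**Proposition 4.5.** *From a network with at least one state, one can compute in polynomial time a graph $\mathcal B$ such that:*

1. *$\mathcal B\twoheadrightarrow\mathcal H$;*
2. *if $\mathcal H^R\twoheadrightarrow\mathcal B$, then the network has a solution of dimension at most $R$;*
3. *if the network has a sparse solution, then $\mathcal H^R\twoheadrightarrow\mathcal B$ for some $R$.*

*If $\mathcal H$ is regular and the network is layered, of depth $\Delta\geq1$ and width $W$, then there is such a graph with $O(\Delta)$ vertices. The constant depends only on $\mathcal H$ and $W$.*

*Proof.* We first *stretch* the network. For each state $s$, put $s^0=s$ and add simple nodes $s^1,\dots,s^{\ell-1}$ of alternating parity, where $s^i$ has the single rule $\{s^{i-1}\}$. In every original rule, replace each premise $s$ by $s^{\ell-1}$, which has the same parity. The rules of the stretched network will be read with $N_{\mathcal H}$ in place of $N$.

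Let $G$ be the graph that joins each node of the stretched network to the nodes carrying its premises. It is bipartite. By Lemma 4.4(1), we can identify it with a subgraph of $\mathcal H^q$, where $q=O(\log|G|)$ and $q\ge1$. Regard all other vertices of $\mathcal H^q$ as nodes with no states and no rules.

An *excuse* of a node $u$ is a function choosing one premise from each rule of $u$. A node without rules has one excuse, the empty function. Let $F_u$ be the disjoint union of the states and the excuses of $u$.

The vertices of $\mathcal B$ are the pairs $(u,c)$ with $u\in K^q$ and $c\in F_u$. Join $(u,c)$ to $(u',c')$ if $u,u'$ are adjacent in $\mathcal H^q$ and neither of $c,c'$ is an excuse that chooses the other. Since $k$ is fixed and each node has at most two rules, this takes polynomial time.

*Proof of (1).* Every node has an excuse. So $(u,c)\mapsto u$ is a homomorphism onto $\mathcal H^q$, which in turn projects onto $\mathcal H$.

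*Proof of (2).* Let $h:\mathcal H^R\to\mathcal B$ be a surjective homomorphism. Some $F_u$ has at least two elements, so $r=R-q$ is positive. Apply Lemma 4.3 to $h$ followed by $(u,c)\mapsto u$. We may then assume that
$$h(u,x)=(u,h_u(x))\qquad(u\in K^q,\ x\in K^r).$$
Each $h_u$ is onto $F_u$. For a state $s$ of $u$, let $X(s)=h_u^{-1}(s)$, which is nonempty.

Let $\Gamma$ be a stretched rule of $v$, and suppose that $x\in N_{\mathcal H}(X(s))$ for all $s\in\Gamma$. If $h_v(x)$ were an excuse, it would choose some $s\in\Gamma$, a state of a node $u$ adjacent to $v$. Pick $x'\in X(s)$ adjacent to $x$ in $\mathcal H^r$. Then $h$ would send the edge between $(v,x)$ and $(u,x')$ to a non-edge. Hence $h_v(x)$ is a state of $v$, and the stretched rule holds.

In particular, $X(s^{\ell-1})\supseteq N_{\mathcal H}^{\ell-1}(X(s))$ for every original state $s$. So $N(X(s))\subseteq N_{\mathcal H}(X(s^{\ell-1}))$, and the original rules hold as well.

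*Proof of (3).* Take a sparse solution of dimension $r$, and let $z$ be a point outside every $N(X(s))$. Setting $X(s^i)=N_{\mathcal H}^i(X(s))$ gives nonempty sets that satisfy the stretched rules.

Call a state $s$ *admissible at $x$* if $x\in X(s)$. Call an excuse admissible at $x$ if $x\notin N_{\mathcal H}(X(s))$ for every premise $s$ that it chooses.

For all $u$ and $x$, some member of $F_u$ is admissible at $x$. Indeed, if no state of $u$ is admissible, then each rule of $u$ has a premise $s$ with $x\notin N_{\mathcal H}(X(s))$. These premises form an admissible excuse.

Also, every member of $F_u$ is admissible somewhere:

- A state is admissible throughout its nonempty set.
- Every excuse of an original node, and every empty excuse, is admissible at $z$.
- The excuse of $s^i$ is admissible outside $N_{\mathcal H}^i(X(s))$. This set is not all of $K^r$, since otherwise $N_{\mathcal H}^\ell(X(s))$ would contain $z$.

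Choose $t$ with $k^t\ge|F_u|$ for all $u$. For each $u$ and $x$, choose a map $\phi_{u,x}$ from $K^t$ onto the members of $F_u$ admissible at $x$. Define
$$h(u,x,y)=(u,\phi_{u,x}(y)).$$
This maps $K^{q+r+t}$ onto $B$. If a state $s$ is admissible at $x$, and $x'$ is adjacent to $x$ in $\mathcal H^r$, then no excuse choosing $s$ is admissible at $x'$. So $h$ is a homomorphism.

*The layered case.* If $s$ lies in layer $i$, place $s^j$ in a new layer $\ell i+j$. Place a node without states from layer $i$ in new layer $\ell i$. There are $\ell(\Delta+1)$ new layers of size at most $W$, and the edges of $G$ join consecutive ones.

By Lemma 4.4(2), some $\mathcal H^{t'}$ with $k^{t'}=O(\Delta)$ contains a path $\pi_0,\pi_1,\dots$ on $\ell(\Delta+1)$ vertices. Fix $\mu\geq 1$ with $2^\mu\ge W$. Embed the nodes of new layer $i$ as distinct pairs $(\pi_i,y)$, with $y$ on side $i\bmod 2$ of the subgraph in Lemma 4.4(1). This identifies $G$ with a subgraph of $\mathcal H^q$, where $q=t'+2\mu$ and $k^q=O(\Delta)$. Since $|F_u|\le1+W^2$, the construction above now gives $|B|=O(\Delta)$. ∎

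### 4.3. Recovering the constants

A node without rules supplies an arbitrary point. The next gadget turns arbitrary points into constant ones.

A *palette* of depth $\Delta\geq3$ consists of simple nodes $C_c^i$ of parity $i\bmod2$, for $c\in K$ and $0\le i\le\Delta$. The nodes $C_c^0$ have no rules. The node $C_c^{i+1}$ has the single rule $\{C_e^i:e\ne c\}$. These rules are satisfied by $X(C_c^i)=\{\bar c\}$.

**Lemma 4.6.** *Take any solution of a network containing a palette. After permuting the colours separately in each coordinate, we have $\bar c\in X(C_c^i)$ for all $c$ and all $i\ge3$.*

Such permutations are automorphisms of $\mathcal K_k^r$, so they send solutions to solutions.

*Proof.* Choose $p_c\in X(C_c^0)$, and define
$$Y_c^0=\{p_c\},\qquad Y_c^{i+1}=\bigcap_{e\ne c}N(Y_e^i).$$
Then $Y_c^i\subseteq X(C_c^i)$. By (1), these sets are products with nonempty factors, because $k-1$ premises exclude at most $k-1$ colours. The factor of $Y_c^{i+1}$ in a coordinate is a singleton exactly when the other $k-1$ factors at level $i$ are distinct singletons.

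Fix a coordinate. If the $p_c$ take distinct values there, rename the colours so that $p_c$ takes the value $c$. The factor of every $Y_c^i$ is then $\{c\}$.

Otherwise, $p_a$ and $p_b$ agree there for some $a\ne b$. At level 1, only the factors of $Y_a^1$ and $Y_b^1$ can be singletons, and these two factors are equal. As $k-1\ge2$, there is no singleton at level 2. Every factor from level 3 onwards is therefore $K$. ∎

### 4.4. Forcing exponentially many coordinates

*Proof of Theorem 4.2(2).* The upper bound follows from Theorem 3.1. For the lower bound, we construct a layered network of depth $2n+4$ and width $k+2$. It will have a sparse solution, but no solution of dimension below $2^n$.

Start with a palette of depth $2n+3$, and put $S_0=C_0^3$. For $1\le j\le n$, add the following simple nodes.

- $P_j$, in layer $2j+1$, has no rules.
- $T_j$, in layer $2j+2$, has the rule $\{S_{j-1},P_j\}\cup\{C_c^{2j+1}:c\ge3\}$.
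- $S_j$, in layer $2j+3$, has the two rules $\{T_j,C_b^{2j+2}\}\cup\{C_c^{2j+2}:c\ge3\}$, for $b=1,2$.

In layer $2n+4$, add a node without states whose rule is $\{S_n\}\cup\{C_c^{2n+3}:c\ne0\}$.

Given points $p_1,\dots,p_n\in K^r$, define product sets as follows. For the empty word, put $Y_\varnothing=\{\bar0\}$. For $w\in\{1,2\}^{j-1}$ and $b\in\{1,2\}$, put
$$Y'_w=\{0,1,2\}^r\cap N(Y_w)\cap N(\{p_j\}),\qquad Y_{wb}=\{0,3-b\}^r\cap N(Y'_w).$$

We claim that, for $w\in\{1,2\}^j$, the factor of $Y_w$ in coordinate $i$ is $\{0\}$ if $(p_1(i),\dots,p_j(i))=w$, and has at least two elements otherwise.

This follows by induction from (1). Let $w$ have length $j-1$. If the factor of $Y_w$ is $\{0\}$ and $p_j(i)\in\{1,2\}$, then the factor of $Y'_w$ is $\{3-p_j(i)\}$. In all other cases it has at least two elements. The factor of $Y_{wb}$ is $\{0\}$ when that of $Y'_w$ is $\{3-b\}$, and it is $\{0,3-b\}$ otherwise. This proves the claim.

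Now take any solution, normalise it by Lemma 4.6, and choose $p_j\in X(P_j)$. The rules give $Y_w\subseteq X(S_n)$ for every $w\in\{1,2\}^n$. The point $\bar0$ is adjacent to all $\bar c$ with $c\neq0$, so the last rule gives $\bar0\notin N(Y_w)$. By (1), some factor of $Y_w$ is $\{0\}$. Hence every $w$ occurs as $(p_1(i),\dots,p_n(i))$, and the dimension is at least $2^n$.

For a sparse solution, index the coordinates by $\{1,2\}^n\times K$ and let $p_j(w,c)=w_j$. Put
$$X(C_c^i)=\{\bar c\},\quad X(P_j)=\{p_j\},\quad X(T_j)=\bigcup_{|w|=j-1}Y'_w,\quad X(S_j)=\bigcup_{|w|=j}Y_w.$$
The rules of $T_j$ and $S_j$ hold because $N$ commutes with unions. The last rule holds because only $\bar0$ is adjacent to all $\bar c$ with $c\ne0$, and every $Y_w$ has a factor $\{0\}$.

Every point in these sets is constant on some block $\{w\}\times K$. It therefore agrees in some coordinate with the point $z(w,c)=c$. So $z$ witnesses sparsity.

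Proposition 4.5 now gives a graph $\mathcal B\twoheadrightarrow\mathcal H$ for which $\rho(\mathcal H,\mathcal B)$ is defined and at least $2^n$. Its size is polynomial in $n$, and is $O(n)$ if $\mathcal H$ is regular. ∎

### 4.5. Networks with lists

For the hardness proof, it is convenient to have coordinates with known addresses. We now show that ordinary networks can simulate these.

A *list network on $m$ bits* has nodes, parities and states as before, with at most two rules per node. A rule now consists of a possibly empty set $\Gamma$ of premises of the opposite parity, and a *list* $L$. The list assigns a nonempty set $L(a)\subseteq K$ to each *address* $a\in\{0,1\}^m$. It depends on at most three bits of $a$ and is given by a table.

A *model* assigns to each state a possibly empty set $X(s)\subseteq K^{\{0,1\}^m}$, so that each rule of each node $v$ satisfies

$$\prod_aL(a)\ \cap\ \bigcap_{s\in\Gamma}N(X(s))\ \subseteq\bigcup_{s\text{ a state of }v}X(s).\tag{3}$$

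**Proposition 4.7.** *From a list network, with $m$ in unary, one can compute in polynomial time a network with at least one state and the following properties. If the network has a solution, then the list network has a model. If the list network has a model, then the network has a sparse solution.*

*Proof.* Keep the original nodes and states. Add a palette of depth 4, and simple nodes $P_1,\dots,P_{m+1}$ of parity $0$ with no rules.

Each added node $s$ will have a *value* $V_s(p)\subseteq K$ for every $p\in K^{m+1}$. The value of $P_i$ is $\{p_i\}$, and the value of $C_c^i$ is $\{c\}$.

Let $S\subseteq K$, and let $s_1,\dots,s_t$ be added nodes of the same parity. We write $\langle S;s_1,\dots,s_t\rangle$ for a new simple node of the opposite parity with one rule. The premises of this rule are $s_1,\dots,s_t$ and the nodes $C_c^i$ for $c\notin S$, where $i\in\{3,4\}$ has the parity of $s_1$. The value of the new node is
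$$S\cap N(V_{s_1}(p))\cap\dots\cap N(V_{s_t}(p)).$$
All the nodes we use will have nonempty values.

*Signals.* A *$c$-signal* for a condition on $p$ is a node whose value is $\{c\}$ when the condition holds, and has at least two elements otherwise. By (1), we have three constructions.

- For $b\in\{0,1\}$, the node $\big\langle\{1-b,2\};\langle\{0,1\};P_i\rangle\big\rangle$ is a 2-signal for $p_i=b$.
- If $s$ is a $c$-signal and $e\ne c$, then $\langle\{c,e\};s\rangle$ is an $e$-signal for the same condition. Any two vertices of $\mathcal K_k$, equal or not, are joined by walks of lengths two and three. So a signal can be given any colour and either parity.
- If $s$ is a 0-signal and $s'$ is a 1-signal of the same parity, then $\langle\{0,1,2\};s,s'\rangle$ is a 2-signal for the conjunction of their conditions.

Thus boundedly many nodes give a signal, of any colour and parity, for any condition that prescribes Boolean values for between one and four entries of $p$.

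*Replacing the lists.* Consider a rule $(\Gamma,L)$ of a node of parity $\pi$. Extend its list to $m+1$ bits by
$$L^+(a,0)=L(a),\qquad L^+(a,1)=\{\pi\}.$$
Let $J$ be a set of at most four positions, including $m+1$, that determines $L^+$. For each $w\in\{0,1\}^J$ and each $c\notin L^+(w)$, build a $c$-signal of parity $1-\pi$ for the condition $p|_J=w$. These signals form a nonempty set $\Sigma$. Replace the rule by $\Gamma\cup\Sigma$. By (1),

$$\bigcap_{s\in\Sigma}N(V_s(p))=\begin{cases}L^+(p|_J)&\text{if }p|_J\in\{0,1\}^J,\\K&\text{otherwise.}\end{cases}\tag{4}$$

This completes the construction.

*From a solution to a model.* Normalise a solution of dimension $r$ by Lemma 4.6, and choose a point in each $X(P_i)$. Reading these points in coordinate $j$ gives a tuple $p^j\in K^{m+1}$. By induction along the construction, using (1), every signal $s$ satisfies
$$\prod_jV_s(p^j)\subseteq X(s).$$
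Obtain $(a^j,\iota^j)\in\{0,1\}^{m+1}$ from $p^j$ by replacing all entries greater than $1$ with $1$. By (4), each replaced rule satisfies

$$\prod_jL^+(a^j,\iota^j)\subseteq\bigcap_{s\in\Sigma}N(X(s)).\tag{5}$$

For $x\in K^{\{0,1\}^m}$ and $\pi\in\{0,1\}$, define $x^\pi\in K^r$ by
$$x^\pi(j)=\begin{cases}x(a^j)&\text{if }\iota^j=0,\\ \pi&\text{if }\iota^j=1.\end{cases}$$
If $x$ and $y$ are adjacent, then so are $x^\pi$ and $y^{1-\pi}$. For an original state $s$ of parity $\pi$, let $X'(s)=\{x:x^\pi\in X(s)\}$.

Suppose $x$ belongs to the left side of (3), computed for $X'$, at a node $v$ of parity $\pi$. Then $x^\pi\in N(X(s))$ for $s\in\Gamma$ by the observation just made, and for $s\in\Sigma$ by (5). So $x^\pi\in X(s)$ for some state $s$ of $v$, that is, $x\in X'(s)$. Hence $X'$ is a model. Note that we did not need every address to occur among the $a^j$.

*From a model to a sparse solution.* Let $X'$ be a model. Index the coordinates by the pairs $(p,c)\in\{0,1\}^{m+1}\times K$, and call such a coordinate *idle* if $p_{m+1}=1$. The *restriction* of a point $x$ is the map $a\mapsto x((a,0),0)$.

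For an added node $s$, let $X(s)=\prod_{(p,c)}V_s(p)$. These sets satisfy the rules of the added nodes.

For an original state $s$ of parity $\pi$, let $X(s)$ consist of:

- all points that equal $\pi$ on the idle coordinates and have restriction in $X'(s)$;
- the constant point $\overline{1-\pi}$, which ensures that $X(s)$ is nonempty.

Consider a replaced rule $\Gamma\cup\Sigma$ at a node $v$ of parity $\pi$, and a point $x$ in the left side of (2). By (4), $x$ equals $\pi$ on the idle coordinates, and its restriction lies in $\prod_aL(a)$.

The states in $\Gamma$ have parity $1-\pi$, so their extra constant point is $\bar\pi$. This point is not adjacent to $x$. Hence the restriction of $x$ lies in $N(X'(s))$ for all $s\in\Gamma$. By (3), it lies in $X'(s)$ for some state $s$ of $v$, and so $x\in X(s)$. Thus $X$ is a solution.

Finally, every point of every $X(s)$ is constant on some block $\{p\}\times K$. For original states, use an idle block. For added nodes, use a Boolean $p$ at which the value is a singleton; the constructions above always provide one. As before, $z(p,c)=c$ witnesses sparsity. ∎

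### 4.6. Complexity

Fix an instance of the tiling problem. We use $n+2$ address bits and write an address as $(e,a)$, with $e\in\{0,1,2,3\}$ and $0\le a<2^n$. Addresses with $e\in\{0,1\}$ are *data* addresses, and the others are *control* addresses. Adjacency of points always refers to the power of $\mathcal K_k$.

The *code* of a grid position $g=(g_0,g_1)$ is the point $x_g$ defined as follows. At a data address $(e,a)$, its value is bit $a$ of $g_e$, with bit $0$ the least significant. At control addresses its value is $2$.

To increment a code we use *markers*. Given a direction $d\in\{0,1\}$, a comparison $\bowtie$ among $<,=,\le$, and $c,\epsilon\in\{0,1\}$, define for $0\le j<2^n$

$$
f_j(e,a)=\begin{cases}
c&\text{if }e=d\text{ and }a\bowtie j,\\
2&\text{at all other data addresses},\\
\epsilon&\text{at control addresses with }a=j,\\
1-\epsilon&\text{at control addresses with }a\ne j.
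\end{cases}
$$

We call $j$ the *index* of the marker, and write $Q_d(\bowtie,c,\epsilon)=\{f_j:0\le j<2^n\}$.

**Lemma 4.8.** *For each such family and either parity, there is a list network with $O(n)$ nodes and a distinguished simple node of that parity with the following property. In every model, the set at that node contains the family, and in some model it equals the family.*

*Proof.* For each $e$ there are distinct colours $\alpha_e,\beta_e\in\{0,1,2\}$ and a comparison $\bowtie_e$ such that $f_j(e,a)$ is $\alpha_e$ if $a\bowtie_e j$, and $\beta_e$ otherwise. For $e=1-d$, we use the comparison that always fails, with $\alpha_e=0$ and $\beta_e=2$.

For $0\le i\le n$ and $j<2^i$, define $f_j^i$ in the same way, but comparing $a\bmod2^i$ with $j$. Then $f_j^n=f_j$, and the value of $f_0^0$ depends only on $e$.

Let $j'<2^i$ and $j=j'+b2^i$, with $b\in\{0,1\}$. Write $a_i$ for bit $i$ of $a$. If $a_i=b$, then $f_j^{i+1}(e,a)=f_{j'}^i(e,a)$. If $a_i\ne b$, then $f_j^{i+1}(e,a)$ is $\alpha_e$ or $\beta_e$ according as $a_i\bowtie_e b$ holds or fails.

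Take simple nodes $G_0,\dots,G_n$ of the required parity. The rule of $G_0$ has no premises, and its list describes the single point $f_0^0$. For each $i<n$ and $b\in\{0,1\}$, add a simple node $M_{i,b}$ with one rule, whose premise is $G_i$. Give $G_{i+1}$ a rule whose premise is $M_{i,b}$. The lists of these two rules are as follows.

- Where $a_i=b$, both lists are $\{\alpha_e,\beta_e\}$.
- Where $a_i\ne b$, the first list is $\{0,1,2\}\setminus\{\alpha_e,\beta_e\}$, and the second is the singleton prescribed above.

These lists depend only on $e$ and $a_i$, and so on three bits.

The point $f_{j'}^i$ has exactly one neighbour within the first list. That neighbour has exactly one neighbour within the second list, namely $f_j^{i+1}$. By induction, every model contains all the $f_j^i$ at $G_i$. These points and their intermediate neighbours themselves form a model. ∎

Let $L$ be the list that is $\{0,1\}$ everywhere. Let $L'$ be $\{0,1,2\}$ at data addresses and $\{0,1\}$ at control addresses.

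A *$d$-link* from $x_g$ to $x_{g'}$ is a walk $x_g,u,v,w,x_{g'}$ such that:

- $u$ respects $L$, and is adjacent to members of $Q_d(<,1,1)$ and $Q_d(=,0,1)$;
- $v$ respects $L'$, and is adjacent to a member of $Q_d(\le,0,0)$;
- $w$ respects $L$, and is adjacent to members of $Q_d(<,0,1)$ and $Q_d(=,1,1)$.

**Lemma 4.9.** *There is a $d$-link from $x_g$ to $x_{g'}$ iff $g'$ is obtained from $g$ by adding $1$ to $g_d$.*

*Proof.* At control addresses, $u,v,w$ take values in $\{0,1\}$, so $u=1-v=w$ there. The markers next to $u$ and $w$ force these points to be $0$ exactly at their index. The marker next to $v$ forces it to be $1$ exactly at its index. Hence the conditions at control addresses can be met iff all five markers have the same index $j$. The codes impose nothing there, since their value is $2$.

At data addresses, $u=1-x_g$ and $w=1-x_{g'}$. For a common index $j$, the remaining conditions are as follows.

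| Address | Markers at $u$ | Marker at $v$ | Markers at $w$ | Condition |
|---|---|---|---|---|
| $e=d,\ a<j$ | $1,2$ | $0$ | $0,2$ | $x_g=1,\ x_{g'}=0$ |
| $e=d,\ a=j$ | $2,0$ | $0$ | $2,1$ | $x_g=0,\ x_{g'}=1$ |
| other data | $2,2$ | $2$ | $2,2$ | $x_g=x_{g'}$ |

In the first two rows, the markers determine $u$ and $w$, and $v=2$ completes the walk. In the last row, $v$ must lie in $\{0,1\}$, so it exists iff $u=w$.

These conditions say precisely that $g'_{1-d}=g_{1-d}$ and $g'_d=g_d+1$, with the carry stopping at bit $j$. ∎

*Proof of Theorem 4.2(1).* Membership was noted in Section 2. For hardness, we build a list network from the tiling instance.

For both directions $d$, include the networks of Lemma 4.8 for the five families in a $d$-link. Name each distinguished node after its family. The node $Q_d(\le,0,0)$ has parity $1$, and the other four have parity $0$. Then add the following nodes.

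1. A node of parity $0$ whose states are the tiles. Its rule has no premises, and its list is $\{0,1\}$ at data addresses and $\{2\}$ at control addresses. The points respecting this list are exactly the codes.
2. For each $t\ne t_0$, a node of parity $1$ without states. Its rule has premise $t$, and its list is $\{1\}$ at data addresses and $\{0\}$ at control addresses. The only code adjacent to the point so described is $x_{(0,0)}$.
3. For each $d$ and $t$, a simple node $U_{d,t}$ of parity $1$. Its rule has list $L$ and premises $t$, $Q_d(<,1,1)$ and $Q_d(=,0,1)$.
4. For each $d$ and $t$, a simple node $V_{d,t}$ of parity $0$. Its rule has list $L'$ and premises $U_{d,t}$ and $Q_d(\le,0,0)$.
5. For each $d$ and each $(t,t')\notin\Theta_d$, a node of parity $1$ without states. Its rule has list $L$ and premises $V_{d,t}$, $t'$, $Q_d(<,0,1)$ and $Q_d(=,1,1)$.

Suppose this list network has a model. By item 1, we may choose a tile $\tau(g)$ with $x_g\in X(\tau(g))$ for every position $g$. By item 2, $\tau(0,0)=t_0$.

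Let $g'$ follow $g$ in direction $d$, and take a $d$-link $x_g,u,v,w,x_{g'}$. By Lemma 4.8 and items 3 and 4, we have $u\in X(U_{d,\tau(g)})$ and $v\in X(V_{d,\tau(g)})$. If $(\tau(g),\tau(g'))\notin\Theta_d$, then $w$ violates a rule in item 5. So $\tau$ is a tiling.

Conversely, given a tiling $\tau$, let $X(t)=\{x_g:\tau(g)=t\}$. Use the models of Lemma 4.8 that contain exactly the marker families. Let the sets at $U_{d,t}$ and $V_{d,t}$ equal the left sides of their rules. The rules in items 1–4 then hold. A violation in item 5 would give a $d$-link between the codes of two positions with incompatible tiles, contrary to Lemma 4.9.

Thus the list network has a model iff a tiling exists. Propositions 4.7 and 4.5 convert it, in polynomial time, into a graph $\mathcal B\twoheadrightarrow\mathcal H$ that is an image of a power of $\mathcal H$ iff a tiling exists. Theorem 2.1 completes the proof. ∎

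### 4.7. Equivalence, Q-cores and a dichotomy

Following [7], a *Q-core* of $\mathcal B$ is a substructure, not necessarily induced, that is minimal among those with the same QCSP as $\mathcal B$.

**Corollary 4.10.** *For each fixed clique root $\mathcal H$, it is N2EXPTIME-complete to decide, given a graph $\mathcal B$, whether $\mathrm{QCSP}(\mathcal B)=\mathrm{QCSP}(\mathcal H)$. The same holds for deciding whether $\mathcal B$ has a Q-core isomorphic to $\mathcal H$.*

*Proof.* Equality consists of two containments, so it is in N2EXPTIME. Our hard instances satisfy $\mathcal B\twoheadrightarrow\mathcal H$, so one of the containments always holds. This proves the first assertion.

The two questions have the same answer. Suppose the QCSPs are equal. Then there are homomorphisms $\mathcal H\to\mathcal B\to\mathcal H$. Every endomorphism of $\mathcal H$ preserves walks of length $\ell$, so it is injective and hence an automorphism. Therefore $\mathcal B$ contains a copy of $\mathcal H$, and no proper substructure of that copy admits a homomorphism from $\mathcal H$. The copy is thus a Q-core. The converse is immediate. ∎

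**Corollary 4.11.** *Let $\mathcal A$ be a cycle, a complete multipartite graph with at least two parts, or a maximal triangle-free graph with at least two vertices. Then $\mathrm{Cont}(\mathcal A)$ is in P if $\mathcal A$ is bipartite, and is N2EXPTIME-complete otherwise.*

*Proof.* None of these graphs has an isolated vertex. The power $\mathcal K_2^r$ is a matching with $2^{r-1}$ edges. So a structure $\mathcal B$ is an image of such a power iff it satisfies $\forall x\exists y\,(E(x,y)\wedge E(y,x))$. If $\mathcal A$ is bipartite, it follows that $\mathrm{QCSP}(\mathcal A)=\mathrm{QCSP}(\mathcal K_2)$, as observed in [7]. Checking this one sentence then decides $\mathrm{Cont}(\mathcal A)$.

Otherwise, obtain $\mathcal H$ by identifying vertices of $\mathcal A$ with equal neighbourhoods. Then $\mathcal H$ is one of the clique roots in Example 4.1, and $\mathcal A\twoheadrightarrow\mathcal H$. Also $\mathcal H^{1+t}\twoheadrightarrow\mathcal A$ for large $t$: the first coordinate selects a class of identified vertices, and the others select a member of that class. Hence $\mathrm{QCSP}(\mathcal A)=\mathrm{QCSP}(\mathcal H)$, and Theorem 4.2 applies. ∎

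## 5. Final Remarks

**Other templates.** Is $\mathrm{Cont}(\mathcal H)$ N2EXPTIME-complete for every connected non-bipartite graph? Our proof does not reach this far. It uses the clique root property both to identify coordinates in Lemma 4.3 and to simulate disequality along paths. A gadget with cycles cannot simply replace these paths, because excuses certify only tree-shaped derivations.

**The exponent.** For the triangle, we have
$$2^{\Omega(n)}\le\rho_{\mathcal K_3}(n)\le3^{n-1},$$
and the correct base remains undetermined. For a clique root that is not regular, we have proved only the lower bound $2^{n^\varepsilon}$. The loss occurs when the network is embedded in a power, and we do not know whether it is necessary.
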